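\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}[section]
\allowdisplaybreaks

\begin{document}

\title{Optimal Exponents for Moment Estimation and Approximate Counting\\ using Subcube Conditional Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the moment $S_t=\sum_x w(x)^t$ of a weight function on the $n=2^d$ points of the Boolean cube, given weighted samples conditioned on subcubes. We determine the exponent of the query complexity for every $t\geq 0$. For $t\geq1$ it is $1-1/t$. For $t<1$ it is an explicit function of $t$ whose largest value is $\log_2(4-2\sqrt2)<0.229$. Without conditioning, no sublinear algorithm exists for $t\leq 1/2$.

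For $t=0$ our algorithm only asks whether a subcube contains a point of positive weight, so it reduces approximate counting to decision. If one can decide in time $c^k$ whether a partial assignment with $k$ free variables extends to a solution, then the solutions can be approximately counted in time $(1+(\sqrt{2c}-1)^2)^{d+o(d)}$. We prove that this base is optimal among black-box reductions for every $c\in[1,2]$. The reduction lowers the base for approximate \#3-SAT from $1.515$ to $1.382$. It gives base $1.1716$ for \#2-SAT, for independent sets, and for every other problem with a polynomial-time extension algorithm. The main tool is a pointwise inequality for random coordinate projections of a measure, for which subcubes are extremal up to subexponential factors.
\end{abstract}

\section{Introduction}

Consider a set $A$ of $n$ elements with unknown weights $w:A\to[0,\infty)$. The {\it moment estimation} problem asks for an approximation of $S_t=\sum_{x\in A}w(x)^t$. We set $0^0=0$, so that $S_0$ counts the elements of positive weight. An {\it $(\eps,\delta)$-estimate} of $S_t$ is a random number that lies in $[(1-\eps)S_t,(1+\eps)S_t]$ with probability at least $1-\delta$.

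Bhattacharya and Pradhan \cite{BP25} studied this problem with samples drawn in proportion to the weights. For constant $\eps$ and $\delta$, their algorithm takes $O(\sqrt n+n^{|1-1/t|})$ samples when $t>1/2$. They proved that $\Omega(n)$ samples are needed when $t\leq1/2$, and they ended by asking whether conditional sampling leads to better bounds.

We answer this question for conditioning on subcubes. A sampler or solver for a self-reducible problem provides this kind of conditioning, because fixing some variables gives a smaller instance of the same problem. From now on $A=\{0,1\}^d$, $n=2^d$ and $d\geq2$. Logarithms are to base $2$.

\begin{defn}[Subcube conditional sampling]
A subcube $C\subseteq A$ is obtained by fixing the values of some coordinates, and $\dim C$ is the number of coordinates left free. Let $w(C)=\sum_{x\in C}w(x)$. On query $C$, the oracle answers ``empty'' if $w(C)=0$. Otherwise it returns $(x,w(x))$, where $x\in C$ is drawn with probability $w(x)/w(C)$. For $c\in[1,2]$, the $c$-cost of this query is $c^{\dim C}$.
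\end{defn}

The $1$-cost of an algorithm is its number of queries. A larger $c$ models an oracle implemented by an exponential-time algorithm.

\subsection{Our contributions}

\subsubsection{Moment estimation using subcube conditional sampling}

For $0\leq t<1$ and $1\leq c\leq 2$, define
\begin{equation}\label{eq:Lambda}
\Lambda(t,c)=\max_{0\leq\lambda\leq1}\ \frac{c(1-\alpha)+1-\beta}{1-\alpha\beta},
\qquad\text{where } \alpha=2^{-(1-\lambda)},\quad \beta=2^{-\lambda(1-t)}.
\end{equation}
This number is the exact base of the cost of estimating $S_t$. The implied constants in the next two theorems are absolute.

\begin{thm}\label{thm:upper}
Let $0\leq t<1$, $1\leq c\leq2$ and $\eps,\delta\in(0,1/2]$. An $(\eps,\delta)$-estimate of $S_t$ can be computed with subcube queries of total $c$-cost $\Lambda(t,c)^d\cdot 2^{O(\sqrt d\log d)}\cdot\eps^{-2}\log(1/\delta)$.
\end{thm}

\begin{thm}\label{thm:lower}
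Let $0\leq t<1$ and $1\leq c\leq2$. Every adaptive randomized algorithm that computes a $(1/2,1/3)$-estimate of $S_t$ from subcube queries has worst-case $c$-cost $\Omega(\Lambda(t,c)^d/d^3)$.
\end{thm}

The remaining orders follow from standard arguments, and we include them to complete the picture.

\begin{thm}\label{thm:large}
For $t\geq1$, an $(\eps,\delta)$-estimate of $S_t$ can be computed with $O((n^{1-1/t}+\poly(d))\,\eps^{-2}\log(2/\delta))$ subcube queries. A $(1/2,1/3)$-estimate needs $\Omega(n^{1-1/t})$ queries.
\end{thm}

So, at constant accuracy, the query complexity is $n^{\gamma(t)\pm o(1)}$, with $\gamma(t)=\log\Lambda(t,1)$ for $t<1$ and $\gamma(t)=1-1/t$ for $t\geq1$. Some rounded values are given below.
\begin{center}
\begin{tabular}{c|cccccc}
$t$ & $0$ & $1/4$ & $1/2$ & $3/4$ & $1$ & $2$\\ \hline
$\gamma(t)$ & $0.228$ & $0.199$ & $0.161$ & $0.107$ & $0$ & $0.5$
\end{tabular}
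\end{center}

\subsubsection{Approximate counting using decision queries}

When $t=0$ we have $\alpha\beta=1/2$. Then $c\alpha+\beta\geq\sqrt{2c}$, with equality at $\beta=\sqrt{c/2}$. Hence
$$\Lambda(0,c)=1+(\sqrt{2c}-1)^2,\qquad \Lambda(0,1)=4-2\sqrt2=1.17157\ldots$$
Consider a problem in which an input $\varphi$ describes a set of solutions in $\{0,1\}^d$, with $d\leq|\varphi|$. An {\it extension algorithm with base $c$} takes $\varphi$ and a subcube $C$. It decides with bounded error whether $C$ contains a solution, in time $c^{\dim C}\poly(|\varphi|)$.

\begin{thm}\label{thm:count}
Suppose a problem has an extension algorithm with rational base $c\in[1,2]$. Then an $(\eps,\delta)$-estimate of the number of solutions can be computed in time
$$\big(1+(\sqrt{2c}-1)^2\big)^{d}\cdot 2^{O(\sqrt d\log d)}\cdot\poly(|\varphi|)\cdot\eps^{-2}\log(2/\delta).$$
The reduction uses polynomial space. No reduction that sees the solution set only through extension queries, charged $c^{\dim C}$ each, achieves a smaller base.
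\end{thm}

\paragraph*{Significance of our results and comparisons with known results}
\begin{itemize}
\item {\bf Case $t>0$}: Subcube conditioning removes the barrier at $t=1/2$ found in \cite{BP25}. At constant accuracy, $O(n^{0.229})$ queries suffice for every $t\leq1$. We know of no earlier bounds for fractional moments in this model. For $t>1$, conditioning removes the $\sqrt n$ term but leaves the term $n^{1-1/t}$.

\item {\bf Case $t=0$}: The standard black-box method enumerates the solutions if they are few and samples the cube if they are many. It has base $2^{1/(2-\log c)}$ \cite{Thu12}, which is $\sqrt2$ for $c=1$. Later improvements use the structure of particular problems. Theorem~\ref{thm:count} uses no such structure, and it improves the best bases known to us for the following problems. Here $d$ is the number of variables or vertices.
\begin{center}
\begin{tabular}{l|c|c|c}
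Problem & $c$ & Earlier bases & Theorem~\ref{thm:count}\\ \hline
Independent sets & $1$ & $1.2041$ \cite{GLR21}, $1.1869$ \cite{CGMW26} & $1.1716$\\
\#2-SAT & $1$ & $1.2377$ (exact) \cite{Wah08}, $1.2373$ \cite{CGMW26} & $1.1716$\\
\#3-SAT & $1.308$ \cite{Her14} & $1.537$ \cite{Thu12}, $1.515$ \cite{SW13} & $1.382$\\
\#4-SAT & $1.469$ \cite{Her14} & $1.616$ \cite{Thu12}, $1.609$ \cite{SW13} & $1.510$
\end{tabular}
\end{center}
The base $1.1716$ also applies to Horn formulas, hitting sets, dominating sets and arbitrary monotone circuits.
\end{itemize}

\subsection{Techniques}

We give the intuition for $t=0$ and $c=1$. Suppose there are $2^s$ solutions. Fix a random set $I$ of $s$ coordinates to random values, and enumerate the solutions in the resulting cell. A cell holds one solution on average. Shearer's lemma \cite{CGFS86} suggests that the cell of a typical solution holds at most about $2^{s(1-s/d)}\leq2^{d/4}$ solutions. This leads to base $2^{1/4}\approx1.189$.

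To reach the optimal base we use exponentially rare sets $I$ for which the cell is unusually small. This raises two difficulties. First, the useful sets $I$ depend on the solution $x$, so solutions are found with very different and unknown probabilities. We correct for this by rerunning the search with $x$ planted, and counting the attempts until $x$ is isolated again. This adapts the coverage estimator of Karp, Luby and Madras \cite{KLM89}. A solution that needs many attempts is rarely found, so the correction is cheap on average.

Second, we must show that almost every $x$ has enough useful sets. We prove a two-point inequality and apply it one coordinate at a time. A fixed choice of its parameters would give no control over the size of $I$. We therefore update a Lagrange multiplier after each coordinate, and bound the loss by the stability argument for regularized minimizers from online learning.

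For $t>0$ even one cell can be too large to enumerate. We explore a random subtree of it, in the spirit of Knuth's estimator \cite{Knu75}, keeping a subcube $D$ with probability governed by $w(D)^t$.

\subsection{Related Works}

Sum estimation from weighted samples was studied in \cite{MPX07,BT22}. Recent work on moments without conditioning gives instance-dependent bounds \cite{BMP26} and a better dependence on $\eps$ \cite{FS26}. Conditional sampling was introduced in \cite{CFGM16,CRS15}, and its subcube version was developed in \cite{BC18}. If arbitrary sets may be queried, polylogarithmically many queries suffice for $t=1$ \cite{ACK15}, and for $t=0$ by hashing \cite{Sto85}. Hash constraints do not preserve classes such as 2-CNF or 3-CNF. For the same reason, the reduction of Dell and Lapinskas \cite{DL21} increases the clause width.

Lower bounds on the size of a projection of a set go back to Sauer's lemma. The version closest to ours, with exponent $\log(1+q)$ for a $q$ fraction of the coordinates, is due to Bollob\'as and Radcliffe \cite{BR95}. We need a statement about individual points and an arbitrary measure. Rare random subsets also drive monotone local search \cite{FGLS19}, and Esmer et al.\ \cite{EKMNS24} proved optimality results for that method in a model with priced oracle calls.

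\section{Preliminaries}

For $I\subseteq[d]$ and $x\in A$, let $C_I(x)$ be the subcube of points that agree with $x$ on $I$. The symbol $\EE_I$ refers to the following distribution: choose $|I|$ uniformly from $\{0,\ldots,d\}$, and then choose $I$ uniformly among the sets of that size. We write $S_t(C)=\sum_{x\in C}w(x)^t$ and
$$L=d+1,\qquad \Lambda=\Lambda(t,c),\qquad \Gamma=\Lambda^d\,2^{7\sqrt d\log d}.$$

\begin{fact}[Subadditivity and H\"older's inequality]\label{fact:holder}
Let $0\leq t\leq1$, and let $D_1,\ldots,D_k$ be disjoint subsets of $C$. Then $\sum_i w(D_i)^t\leq S_t(C)$ and $\sum_i w(D_i)^t\leq k^{1-t}w(C)^t$.
\end{fact}

\begin{fact}[Jerrum, Valiant and Vazirani \cite{JVV86}; see Lemma 3.1 of \cite{CL26}]\label{fact:jvv}
For any subcube $C$, an $(\eps,\delta)$-estimate of $w(C)$ can be computed with $O(d^3\eps^{-2}\log(2d/\delta))$ queries to subcubes of $C$.
\end{fact}

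\begin{lem}\label{lem:couple}
Let $w_0$ be a fixed weight function and $w_1$ a random one, such that always $S_t(w_1)\geq4S_t(w_0)$ and $S_t(w_1)>0$. Suppose that for every subcube $C$, the total variation distance between the answers to $C$ under $w_0$ and $w_1$ has expectation at most $\zeta c^{\dim C}$. Then every algorithm for a $(1/2,1/3)$-estimate of $S_t$ has worst-case $c$-cost at least $1/(3\zeta)$.
\end{lem}
\begin{proof}
Couple the two runs optimally, one query at a time. The probability that they diverge is at most the expected sum of the distances over the queries of the run on $w_0$. That run is independent of $w_1$, so this sum is at most $\zeta$ times the cost. The correct outputs for $w_0$ and $w_1$ lie in disjoint intervals, so the runs must diverge with probability at least $1/3$.
\end{proof}

\section{Estimation of Moments using Subcube Conditional Sampling}\label{sec:upper}

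In this section we prove Theorem~\ref{thm:upper}. The analysis uses the following inequality, which is proved in Section~\ref{sec:proj}.

\begin{thm}[Projection inequality]\label{thm:proj}
Let $\mu$ be a probability distribution on $A$, and let $T$ be a nonempty subset of its support. Then some $x\in T$ satisfies
$$\EE_I\left[c^{|I|-d}\min\left\{\frac{2^{-|I|}}{\mu(C_I(x))},\ \left(\frac{1}{|T|\,\mu(C_I(x))}\right)^{1-t}\right\}\right]\geq\frac1\Gamma .$$
\end{thm}

If $\eps<2^{-d}$ we query every point, so assume $\eps\geq2^{-d}$. One query tests whether $w(A)=0$, so assume $w(A)>0$. Taking $\lambda=0$ in (\ref{eq:Lambda}) gives $\Lambda\geq c$, so we can afford $\poly(d)$ queries of any dimension.

The algorithm accesses $w$ through a function $u$ on subcubes with
\begin{equation}\label{eq:u}
w(C)^t\leq u(C)\leq2w(C)^t,\qquad u(\{x\})=w(x)^t .
\end{equation}
If $t=0$ or $C$ is a point, one query gives $u(C)=w(C)^t$. Otherwise we take a $(1/3,3^{-d}/100)$-estimate $\hat w$ of $w(C)$ from Fact~\ref{fact:jvv}, set $u(C)=(3\hat w/2)^t$, and store this value. An evaluation has $c$-cost at most $\poly(d)c^{\dim C}$. In the analysis we imagine that all $3^d$ values are drawn in advance. Then (\ref{eq:u}) holds for all $C$ with probability at least $0.99$, and we fix such a function $u$. Fact~\ref{fact:holder} gives
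\begin{equation}\label{eq:range}
u(A)/2\leq S_t\leq2^du(A).
\end{equation}

\subsection{Isolating a point}

Let $Z>0$ be a guess, and call it {\it safe} if $Z\geq8LS_t$. Put
$$p(x)=w(x)^t/Z,\qquad \mu(x)=w(x)^t/S_t .$$
A trial has three parameters: a set $I\subseteq[d]$, a power of two $b$, and a threshold $\tau>0$. The {\it cells} are the $2^{|I|}$ subcubes that fix exactly the coordinates in $I$. We split them into $\min\{b,2^{|I|}\}$ equal groups, consecutive in lexicographic order. Each group has $1/\pi$ cells, where $\pi=\min\{1,b2^{-|I|}\}$.

Each cell is the root of a binary tree of subcubes, obtained by fixing the other coordinates in increasing order. For a node $D$ of this forest, let $P^-(D)=\pi$ if $D$ is a cell, and let $P^-(D)=P(\text{parent of }D)$ otherwise. Here
$$P(D)=\begin{cases}\min\{P^-(D),\ b\,u(D)/Z\}&\text{if }u(D)\geq\tau,\\ 0&\text{otherwise.}\end{cases}$$

\begin{algorithm}[H]
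\caption{One trial}\label{alg:trial}
\begin{algorithmic}[1]
\Procedure{Trial}{$Z$}
\State Draw $I$ as in $\EE_I$. With probability $1-c^{|I|-d}$, fail.
\State Set $b=2^i$ with probability $2^{-i}$, for $1\leq i\leq3d+8$. With the remaining probability, fail.
\State Set $\tau=2^{-j}u(A)$, with $j$ uniform in $\{0,\ldots,2d+3\}$.
\State Choose a uniformly random cell from each group and call \textsc{Visit} on it.
\State Fail as soon as the total number of visits exceeds $8Lb$.
\State If exactly one point is marked, \textbf{return} it. Otherwise fail.
\EndProcedure
\Procedure{Visit}{$D$}
\State Keep $D$ with probability $P(D)/P^-(D)$.
\State If $D$ is kept and is not a point, visit both children of $D$.
\State If $D=\{x\}$ is kept and $P(D)\geq p(x)$, mark $x$ with probability $p(x)/P(D)$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

For $x$ with $w(x)>0$, we define the {\it trial planted at $x$}. It runs lines 2--4, computes $P$ along the path from $C_I(x)$ to $\{x\}$, and fails if $P(\{x\})<p(x)$. Otherwise it continues as an ordinary trial, except that $C_I(x)$ is chosen from its group, every node on the path is kept, and $x$ is marked. Let $\theta(x)$ be the probability that the planted trial returns $x$.

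\begin{claim}\label{claim:plant}
An ordinary trial returns $x$ with probability $p(x)\theta(x)$. Each trial, ordinary or planted, has expected $c$-cost at most $\poly(d)$.
\end{claim}
\begin{proof}
Fix $I,b,\tau$ and draw all the other random choices in advance. If $P(\{x\})<p(x)$, neither trial returns $x$. Otherwise, an ordinary trial can return $x$ only if all the choices forced in the planted trial come out as forced. The probability of this event telescopes to $p(x)$. Since the choices are independent, conditioning on this event gives the planted trial.

Given $I$, a trial proceeds with a particular $b$ with probability $c^{|I|-d}/b$. It then evaluates $u$ on $O(Lb)$ subcubes of dimension at most $d-|I|$. There are $3d+8$ values of $b$, and the cost bound follows.
\end{proof}

\begin{claim}\label{claim:isolate}
Let $Z$ be safe and let $C=C_I(x)$. Suppose that $\tau\leq w(x)^t<2\tau$ and
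\begin{equation}\label{eq:b}
b\geq32L\max\left\{2^{|I|}\mu(C),\ (\mu(C)/\mu(x))^{1-t}\right\}.
\end{equation}
Then, given these parameters, the trial planted at $x$ returns $x$ with probability at least $1/2$.
\end{claim}
\begin{proof}
Let $C'$ be a node on the path from $C$ to $\{x\}$. Let $\mathcal D$ be any family of disjoint nodes $D\subseteq C'$ with $u(D)\geq\tau$. We first show that
\begin{equation}\label{eq:family}
\sum_{D\in\mathcal D}\frac{u(D)}{Z}\leq\frac{P(C')}{4L}.
\end{equation}
Every path node that contains $C'$ has $u$-value at least $w(C')^t\geq\tau$. Therefore $P(C')\geq\min\{\pi,b\,w(C')^t/Z\}$, and we compare the sum with both terms. By Fact~\ref{fact:holder}, safety and (\ref{eq:b}),
$$\sum_{D\in\mathcal D}\frac{u(D)}Z\leq\frac{2S_t(C)}{Z}\leq\frac{\mu(C)}{4L}\leq\frac{\pi}{4L}.$$
Each $D\in\mathcal D$ has $w(D)^t\geq\tau/2>w(x)^t/4$. So the first part of Fact~\ref{fact:holder} gives $|\mathcal D|\leq4\mu(C)/\mu(x)$. The second part then gives
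$$\sum_{D\in\mathcal D}u(D)\leq2|\mathcal D|^{1-t}w(C')^t\leq8\left(\frac{\mu(C)}{\mu(x)}\right)^{1-t}w(C')^t\leq\frac{b\,w(C')^t}{4L}.$$
This proves (\ref{eq:family}). The case $C'=\{x\}$ shows that $P(\{x\})\geq p(x)$.

Divide the nodes off the path into at most $L$ classes. The nodes outside $C$ form one class. The others are classified by the smallest path node $C'$ that contains them. Nodes with $u(D)<\tau$ are never kept, and we ignore them.

A node $D$ in the class of $C'$ is kept with probability at most $P(D)/P(C')\leq b\,u(D)/(ZP(C'))$. A point $y$ in this class is marked with probability at most $u(\{y\})/(ZP(C'))$. For the outside class these bounds hold with $1$ in place of $P(C')$. So does (\ref{eq:family}), since $2S_t/Z\leq1/(4L)$.

Apply (\ref{eq:family}) to each class at each depth. The expected number of marked points other than $x$ is at most $1/4$. The expected number of kept nodes off the path is at most $Lb/4$, so the expected number of visits is at most $b+2(L+Lb/4)\leq2Lb$. By Markov's inequality, each of the two causes of failure has probability at most $1/4$.
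\end{proof}

Let $A^*=\{x:\mu(x)\geq2^{-2d-2}\}$. Then $\mu(A\setminus A^*)\leq2^{-d-2}\leq\eps/4$. Put $R_0=256L(2d+4)^2\Gamma$.

\begin{claim}\label{claim:tail}
If $Z$ is safe, then $\mu\{x\in A^*:\theta(x)<v\}\leq R_0v$ for every $v>0$.
\end{claim}
\begin{proof}
Let $x\in A^*$. By (\ref{eq:u}) and (\ref{eq:range}), $2^{-2d-3}u(A)\leq w(x)^t\leq u(A)$. So one of the $2d+4$ thresholds satisfies $\tau\leq w(x)^t<2\tau$. For each $I$, the least power of two that satisfies (\ref{eq:b}) is at most twice the right side of (\ref{eq:b}), and hence at most $2^{3d+8}$. Claim~\ref{claim:isolate} now gives
\begin{equation}\label{eq:theta}
\theta(x)\geq\frac{1}{128L(2d+4)}\ \EE_I\left[c^{|I|-d}\min\left\{\frac{2^{-|I|}}{\mu(C_I(x))},\left(\frac{\mu(x)}{\mu(C_I(x))}\right)^{1-t}\right\}\right].
\end{equation}
Split $A^*$ into $2d+3$ classes of the form $2^{-j-1}<\mu(x)\leq2^{-j}$. Let $T$ be the set of points in one class with $\theta(x)<v$. If $T$ is nonempty, take the point $x\in T$ given by Theorem~\ref{thm:proj}. Since $\mu(x)\geq\mu(T)/(2|T|)$, the expectation in (\ref{eq:theta}) is at least $\mu(T)/(2\Gamma)$. Hence $\mu(T)\leq256L(2d+4)\Gamma v$. Summing over the classes proves the claim.
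\end{proof}

\subsection{The estimator}

Let $R=\lceil4R_0/\eps\rceil$. A {\it round} produces a number $Y$ as follows. Run an ordinary trial. If it fails, set $Y=0$. If it returns $x$, run independent trials planted at $x$ until one returns $x$ or $R$ of them have been run. Let $Y$ be the number of planted trials.

\begin{claim}\label{claim:moments}
If $Z$ is safe, then $(1-\eps/2)S_t/Z\leq\EE[Y]\leq S_t/Z$ and $\EE[Y^2]=O(dR_0)$. The expected $c$-cost of a round is at most $\poly(d)$.
\end{claim}
\begin{proof}
Given that $x$ is returned, $Y=\min\{N,R\}$, where $N$ is geometric with success probability $\theta(x)$. By Claim~\ref{claim:plant},
$$\EE[Y]=\frac{S_t}{Z}\sum_{x:\,\mu(x)>0}\mu(x)\left(1-(1-\theta(x))^R\right).$$
This is at most $S_t/Z$. The lower bound follows from $\mu(A\setminus A^*)\leq\eps/4$ and
$$\sum_{x\in A^*}\mu(x)e^{-R\theta(x)}=\int_0^\infty Re^{-Rv}\,\mu\{x\in A^*:\theta(x)<v\}\,dv\leq\frac{R_0}{R}\leq\frac\eps4 .$$
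Next, $\EE[\min\{N,R\}^2]\leq\min\{2/\theta(x)^2,R/\theta(x)\}$ and $p(x)\leq\mu(x)$. By Claim~\ref{claim:tail},
$$\EE[Y^2]\leq2\sum_{x:\,\mu(x)>0}\mu(x)\min\left\{\frac1{\theta(x)},R\right\}\leq\frac{\eps R}{2}+2\int_0^R\min\left\{1,\frac{R_0}{y}\right\}dy=O(dR_0),$$
where we used $R/R_0\leq5/\eps\leq5\cdot2^d$. By Wald's identity, the expected cost of a round is at most $(1+\EE[Y])\poly(d)$, and $\EE[Y]\leq1$.
\end{proof}

\begin{algorithm}[H]
\caption{Moment Estimation using Subcube Conditional Sampling}\label{alg:main}
\begin{algorithmic}[1]
\State Set $Z=8L2^du(A)$.
\Loop
\State Let $\bar Y$ be the average of $Y$ over $\Theta(d^4R_0/\eps^2)$ independent rounds with guess $Z$.
\State If $\bar Y\geq1/(32L)$, \textbf{return} $Z\bar Y$. Otherwise halve $Z$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness and query complexity bounds}
By (\ref{eq:range}), the first guess is safe and at most $d+2$ guesses are safe. Choose the constant in line 3 large enough. By Chebyshev's inequality and a union bound, with probability at least $0.99$ we have $|\bar Y-\EE[Y]|\leq\eps/(256L)$ for all safe guesses. Assume that this event occurs.

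The last safe guess has $Z<16LS_t$. For it, $\EE[Y]\geq3/(64L)$ and so $\bar Y\geq1/(32L)$. Hence the algorithm stops at a safe guess. When it stops, $S_t/Z\geq\EE[Y]\geq1/(64L)$. The sampling error in $Z\bar Y$ is therefore at most $\eps S_t/4$, and the bias is at most $\eps S_t/2$. So the output lies in $(1\pm\eps)S_t$.

The rounds with safe guesses have total expected $c$-cost at most $\poly(d)R_0/\eps^2$. We halt the algorithm if its cost would exceed $100$ times this bound. Including the failure of (\ref{eq:u}), the error probability is at most $0.03$. The median of $O(\log(1/\delta))$ independent runs proves Theorem~\ref{thm:upper}. \qed

\section{Proof of the Projection Inequality}\label{sec:proj}

We begin with three lemmas about one bit. For a distribution $m=(m_0,m_1)$, let $H(m)$ be its Shannon entropy.

\begin{lem}\label{lem:entropy}
Let $0<\rho\leq1$, and let $m$ be a distribution with $m_0\notin\{0,1/2,1\}$. Then
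$$H(m)>H_\rho(m):=\frac{1-m_0^{1+\rho}-m_1^{1+\rho}}{1-2^{-\rho}}.$$
\end{lem}
\begin{proof}
Write $m=(\frac{1+z}2,\frac{1-z}2)$ with $0<|z|<1$. Taylor expansion gives $1-H(m)=\sum_{k\geq1}e_kz^{2k}$ and $1-H_\rho(m)=\sum_{k\geq1}f_kz^{2k}$, where
$$e_k=\frac{1}{2k(2k-1)\ln2},\qquad f_k=\frac{1}{2^\rho-1}\binom{1+\rho}{2k}=\frac{\rho(1+\rho)}{(2^\rho-1)\,2k(2k-1)}\prod_{i=1}^{2k-2}\left(1-\frac\rho i\right).$$
Both sequences are nonnegative, and letting $z\to1$ shows that both sum to $1$. The ratio $f_k/e_k$ is nonincreasing and not constant. So there is a $k_0$ with $f_k\geq e_k$ for $k\leq k_0$ and $f_k<e_k$ for $k>k_0$. Therefore
$$H(m)-H_\rho(m)=\sum_{k\geq1}(f_k-e_k)(z^{2k}-z^{2k_0})>0.$$
\end{proof}

In the next two lemmas, $0<q<1$, $0<r\leq1$ and $\kappa=\log(1-q+q2^r)$. Note that $0<\kappa<r$. Define $\phi(y)=(1-q+qy^{-r})^{-1/\kappa}$ for $0<y\leq 1$, and $\phi(0)=0$.

\begin{lem}[Two-point inequality]\label{lem:two}
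Every distribution $m$ satisfies $\phi(m_0)+\phi(m_1)\leq1$.
\end{lem}
\begin{proof}
Equality holds if $m_0\in\{0,1/2,1\}$, so assume otherwise. The numbers $y_j=(m_j^{-r}-1)/(2^r-1)$, for $j=0,1$, are positive and distinct. For $0<\rho\leq r$ define
$$h_j(\rho)=\big(1+(2^\rho-1)y_j\big)^{-1/\rho}.$$
Then $h_j(r)=m_j$ and $h_j(\kappa)=\phi(m_j)$. The values $h_0(\rho)$ and $h_1(\rho)$ are always distinct and lie in $(0,1)$. Differentiating gives
$$h_j'(\rho)=\frac{\ln2}{\rho}\,h_j\left(\log\frac1{h_j}-\frac{1-h_j^{\rho}}{1-2^{-\rho}}\right).$$
Whenever $h_0+h_1=1$, the derivative of $h_0+h_1$ equals $\frac{\ln2}\rho(H(h)-H_\rho(h))$, which is positive by Lemma~\ref{lem:entropy}. Thus $h_0+h_1$ can meet the value $1$ only by crossing it upward, and so it meets it at most once. It does so at $\rho=r$. Hence it is below $1$ at $\rho=\kappa$.
\end{proof}

\begin{lem}\label{lem:step}
Let $\nu$ and $m$ be distributions on $\{0,1\}$, let $M\geq1$, and put $\ell_j=\min\{\log(1/m_j),M\}$. Then
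$$\sum_j\nu_j\log(1-q+q2^{r\ell_j})\geq\kappa H(\nu)-2^{1-M}.$$
\end{lem}
\begin{proof}
The function $y\mapsto\log(1-q+q2^{ry})$ is convex, with values $0$ at $0$ and $\kappa$ at $1$. Its value at $M$ is thus at least $\kappa M$, which means that $\phi(2^{-M})\leq2^{-M}$. Put $\phi_j=\phi(2^{-\ell_j})$. At most one $m_j$ is below $2^{-M}$, so Lemma~\ref{lem:two} gives $\phi_0+\phi_1\leq1+2^{-M}$. By Jensen's inequality, the left side minus $\kappa H(\nu)$ is
$$\kappa\sum_j\nu_j\log\frac{\nu_j}{\phi_j}\geq-\kappa\log(\phi_0+\phi_1)\geq-2^{1-M}.$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Let $s=\log|T|$, $M=\log d$ and $K=2M\sqrt d$. Fix $a\in(0,1)$, and put $\bar a=(1-a)/c$ and $\omega(I)=a^{|I|}\bar a^{\,d-|I|}$. Write
$$f(I,x)=\log\frac1{\mu(C_I(x))},\qquad \psi(I,x)=\min\{f(I,x)-|I|,\ (1-t)(f(I,x)-s)\}.$$
Let $V(x)=\EE_I[c^{|I|-d}2^{\psi(I,x)}]$, which is the expectation in the theorem. Since $\binom dka^k(1-a)^{d-k}\leq1$ for every $k$,
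\begin{equation}\label{eq:V}
V(x)\geq\frac1L\sum_{I\subseteq[d]}\omega(I)2^{\psi(I,x)}.
\end{equation}
With $\alpha,\beta$ as in (\ref{eq:Lambda}), define
\begin{gather*}
g_0(\lambda)=\log(\bar a+a\alpha),\qquad g_1(\lambda)=\log(\bar a+a/\beta),\\
\Phi(a,\lambda)=(d-s)\log(\bar a+a\alpha)+s\log(\bar a\beta+a).
\end{gather*}
The functions $g_0$ and $g_1$ are convex, and their derivatives lie in $[0,1]$.

\medskip\noindent{\it Step 1: A random pair $(X,I)$.}
Draw $X$ uniformly from $T$. We reveal its coordinates in order and choose bits $\xi_1,\ldots,\xi_d$ as we go. Let $I_i=\{j\leq i:\xi_j=1\}$ and $I=I_d$. Define
$$s_i=\log|T\cap C_{[i]}(X)|,\qquad \eta_i=s_{i-1}-s_i,\qquad
\ell_i=\min\left\{\log\frac{\mu(C_{I_{i-1}}(X))}{\mu(C_{I_{i-1}\cup\{i\}}(X))},\ M\right\}.$$
For $\lambda\in[0,1]$, put $v_i(\lambda)=(1-\lambda t)\ell_i-(1-\lambda)$ and
$$Q_i(\lambda)=\sum_{j\leq i}\xi_jv_j(\lambda)+(d-i-s_i)g_0(\lambda)+s_ig_1(\lambda)-\lambda(1-t)s+K\lambda^2 .$$
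Since $0\leq s_i\leq d-i$, the function $Q_i(\lambda)-K\lambda^2$ is convex. Let $\lambda_i$ be the minimizer of $Q_{i-1}$ on $[0,1]$. It depends only on $X_{<i}$ and $\xi_{<i}$. After revealing $X_i$, we use fresh randomness to set $\xi_i=1$ with probability
$$a2^{v_i(\lambda_i)}/z_i,\qquad\text{where } z_i=\bar a+a2^{v_i(\lambda_i)}.$$

Let $P_x$ be the law of $I$ given $X=x$. It has full support, and $\log(\omega(I)/P_X(I))=\sum_i(\log z_i-\xi_iv_i(\lambda_i))$. We apply Jensen's inequality under $P_x$ to (\ref{eq:V}), and then average over $x$. This gives
\begin{equation}\label{eq:jensen}
\EE[\log V(X)]+\log L\geq\EE[\psi(I,X)]+\sum_{i=1}^d\EE[\log z_i-\xi_iv_i(\lambda_i)].
\end{equation}

\medskip\noindent{\it Step 2: The change in $\min Q_i$.}
By the chain rule, $\sum_{i\in I}\ell_i\leq f(I,X)$. Also $s_d=0$. So $Q_d(0)\leq f(I,X)-|I|$ and $Q_d(1)\leq(1-t)(f(I,X)-s)+K$. At the other end, $Q_0(\lambda)=\Phi(a,\lambda)+K\lambda^2$. Hence
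\begin{equation}\label{eq:ends}
\psi(I,X)\geq\min Q_d-K,\qquad \min Q_0\geq\min_\lambda\Phi(a,\lambda).
\end{equation}
The increment
$$\Delta_i=Q_i-Q_{i-1}=\xi_iv_i-g_0-\eta_i(g_1-g_0)$$
is Lipschitz in $\lambda$ with constant $G_i=M+1+\eta_i$. Strong convexity gives $Q_{i-1}(\lambda)\geq\min Q_{i-1}+K(\lambda-\lambda_i)^2$ on $[0,1]$. Since $Ky^2-G_i|y|\geq-G_i^2/(4K)$ for all $y$,
\begin{equation}\label{eq:drift}
\min Q_i\geq\min Q_{i-1}+\Delta_i(\lambda_i)-\frac{G_i^2}{4K}.
\end{equation}
Put $\kappa_i=g_1(\lambda_i)-g_0(\lambda_i)$. When we combine (\ref{eq:jensen}), (\ref{eq:ends}) and (\ref{eq:drift}), the terms $\xi_iv_i(\lambda_i)$ cancel, and we get
\begin{equation}\label{eq:sum}
\EE[\log V(X)]\geq\min_\lambda\Phi(a,\lambda)-\log L-K+\sum_{i=1}^d\EE\left[\log z_i-g_0(\lambda_i)-\kappa_i\eta_i-\frac{G_i^2}{4K}\right].
\end{equation}

\medskip\noindent{\it Step 3: One coordinate.}
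Condition on $X_{<i}$ and $\xi_{<i}$. The bits $\xi_{<i}$ depend on $X$ only through $X_{<i}$, so $X$ is uniform on $T\cap C_{[i-1]}(X)$. Let $\nu$ be the conditional law of $X_i$. Then $\eta_i=\log(1/\nu_{X_i})$, which has mean $H(\nu)$. Let $m$ be the law of coordinate $i$ under $\mu$ conditioned on $C_{I_{i-1}}(X)$. Then $\ell_i=\min\{\log(1/m_{X_i}),M\}$.

Evaluate $\alpha$ and $\beta$ at $\lambda_i$, and put $r=1-\lambda_it$ and $q=a\alpha/(\bar a+a\alpha)$. Since $\alpha2^r=1/\beta$,
$$\log z_i-g_0(\lambda_i)=\log(1-q+q2^{r\ell_i}),\qquad \kappa_i=\log(1-q+q2^r).$$
By Lemma~\ref{lem:step}, the first three terms in the bracket of (\ref{eq:sum}) have total expectation at least $-2/d$.

We have $y\log^2(1/y)<3/2$ on $(0,1]$, so $\EE[\eta_i^2]\leq3$ and $\EE[G_i^2]\leq8M^2+6\leq14M^2$. The total loss in (\ref{eq:sum}) is at most $\log L+K+2+14dM^2/(4K)\leq7\sqrt d\log d$. Therefore
\begin{equation}\label{eq:final}
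\max_{x\in T}\log V(x)\geq\min_\lambda\Phi(a,\lambda)-7\sqrt d\log d .
\end{equation}

\medskip\noindent{\it Step 4: The choice of $a$.}
The left side of (\ref{eq:final}) does not depend on $a$, and $\Phi$ is continuous on $[0,1]^2$. So (\ref{eq:final}) holds for all $a\in[0,1]$. The function $\Phi$ is concave in $a$ and convex in $\lambda$, so the minimax theorem gives $\max_a\min_\lambda\Phi=\min_\lambda\max_a\Phi$. For a given $\lambda$, take $a=(1-\beta)/(c(1-\alpha)+1-\beta)$. Then
$$\bar a+a\alpha=\bar a\beta+a=\frac{1-\alpha\beta}{c(1-\alpha)+1-\beta}\geq\frac1\Lambda .$$
Thus $\max_a\min_\lambda\Phi\geq-d\log\Lambda$, and (\ref{eq:final}) gives $\max_{x\in T}V(x)\geq1/\Gamma$.
\end{proof}

\section{Lower bound for Moment Estimation using Subcube Conditional Sampling}

We hide a random subcube behind a fixed set of heavy points. The heavy points contribute little to $S_t$, but they dominate the answer to every query that fixes few coordinates.

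\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The fraction in (\ref{eq:Lambda}) equals $c+(1-\beta)(1-c\alpha)/(1-\alpha\beta)$. It is at most $c$ when $c\alpha>1$. It equals $c$ at $\lambda=0$, where $c\alpha\leq1$. So we can fix a maximizer $\lambda$ with $c\alpha\leq1$. Put $\sigma=(1-c\alpha)/(c(1-\alpha)+1-\beta)$. Then $\sigma\in[0,1]$, and direct calculation gives
\begin{equation}\label{eq:sigma}
\sigma+(1-\sigma)\alpha=\frac1\Lambda,\qquad 1-\sigma+\sigma\beta=\frac c\Lambda .
\end{equation}
Let $s$ be a most likely value of the binomial distribution with parameters $d$ and $\sigma$. Put $k=\lceil\log(8dL)\rceil$ and $s'=s-k$.

For each integer $0\leq j\leq s'$, fix a set $U_j$ of at most $2d2^j$ points that meets every subcube with $j$ fixed coordinates. Such a set exists, because $2d2^j$ random points fail with probability at most $3^de^{-2d}<1$. Let $w_0$ vanish outside $\bigcup_jU_j$. If $j$ is the least index with $x\in U_j$, set
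$$w_0(x)=\begin{cases}2^{(s'-j)/t}&\text{if }t>0,\\ 4^d&\text{if }t=0.\end{cases}$$
In both cases $S_t(w_0)\leq2dL2^{s'}\leq2^s/4$.

Let $F\subseteq[d]$ be a uniformly random set of size $s$. Let $T$ be the subcube that leaves $F$ free and fixes the other coordinates to uniformly random values. Put $w_1=\max\{w_0,\mathbf 1_T\}$. Then $S_t(w_1)\geq2^s$, and $w_1$ agrees with $w_0$ on the support of $w_0$.

Fix a query $C$, and let $I$ be the set of coordinates it fixes. The total variation distance between the two answers is the probability that the answer under $w_1$ is a point outside the support of $w_0$. This is zero unless $C$ meets $T$. Given $F$, the subcubes meet with probability $2^{-|I\setminus F|}$, and in that case $|C\cap T|=2^{|F\setminus I|}$. Put
$$y=t|F\setminus I|-(s'-|I|)=k+|I\setminus F|-(1-t)|F\setminus I| .$$
We claim that the distance is at most $\min\{1,2^y\}$. Only the case $y<0$ needs proof. Then $|I|<s'$, so $C$ contains a point of $U_{|I|}$. If $t>0$, the distance is at most $2^{|F\setminus I|-(s'-|I|)/t}=2^{y/t}\leq2^y$. If $t=0$, it is at most $2^{-d}\leq2^y$.

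Since $\min\{1,2^y\}\leq2^{\lambda y}$, the expected distance is at most $2^k\,\EE_F[\alpha^{|I\setminus F|}\beta^{|F\setminus I|}]$. Now let $F$ instead contain each coordinate independently with probability $\sigma$. Such a set has size $s$ with probability at least $1/L$, so this change loses a factor of at most $L$. By (\ref{eq:sigma}), the expected distance is at most
$$2^kL\,(\sigma+(1-\sigma)\alpha)^{|I|}(1-\sigma+\sigma\beta)^{d-|I|}=2^kL\,\Lambda^{-d}c^{\dim C}.$$
As $2^kL=O(d^3)$, Lemma~\ref{lem:couple} completes the proof.
\end{proof}

\section{Approximate Counting using Decision Queries}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $w$ be the indicator of the solution set, and run the algorithm of Section~\ref{sec:upper} with $t=0$. The value $u(C)$ is $1$ if $C$ contains a solution and $0$ otherwise, so the extension algorithm computes it. One run makes $2^{O(d)}$ calls. Repeating each call $O(d)$ times and taking the majority makes all of them correct with probability at least $0.99$.

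Since $u$ is exact, its values need not be stored, and each trial is a depth-first search in polynomial space. All coin biases are rational numbers with $\poly(d)$ bits. Apart from the extension calls, each trial and each visit takes expected time $\poly(d)$. So the cost analysis of Section~\ref{sec:upper} also bounds the running time, up to a factor $\poly(|\varphi|)$.

For the lower bound, one subcube sample answers an extension query about the support of $w$. Hence Theorem~\ref{thm:lower} with $t=0$ applies to every black-box reduction.
\end{proof}

Fixing variables in a $k$-CNF formula gives a $k$-CNF formula on the free variables. So the randomized algorithms of Hertli \cite{Her14}, which decide 3-SAT and 4-SAT on $m$ variables in time $O(1.308^m)$ and $O(1.469^m)$, are extension algorithms. The other problems listed in the introduction have polynomial-time extension algorithms. The bases in the table are rounded up, which absorbs the factor $2^{O(\sqrt d\log d)}$.

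\section{Moment estimation for $t\geq1$}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
We use the estimator of \cite{BP25}, with $W=w(A)$ estimated by Fact~\ref{fact:jvv}. For an unconditioned sample $x$, the variable $w(x)^{t-1}$ has mean $S_t/W$. Its second moment divided by its squared mean is
$$\frac{WS_{2t-1}}{S_t^2}\leq\frac{\|w\|_1}{\|w\|_t}\leq n^{1-1/t}.$$
So a median of means over $O(n^{1-1/t}\eps^{-2}\log(2/\delta))$ samples is an $(\eps/3,\delta/2)$-estimate of $S_t/W$. We multiply it by an $(\eps/3,\delta/2)$-estimate of $W$.

For the lower bound, let $w_0\equiv1$. Obtain $w_1$ by raising the weight of one uniformly random point to $(4n)^{1/t}$. A query $C$ contains this point with probability $|C|/n$, and then returns it with probability at most $(4n)^{1/t}/|C|$. The two answers can be coupled to agree unless it is returned under $w_1$. Lemma~\ref{lem:couple} applies with $c=1$ and $\zeta=4n^{1/t-1}$.
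\end{proof}

\section{Conclusion}

We determined the exponent of moment estimation with subcube conditional samples for every $t\geq0$. We also determined the best base of a black-box reduction from approximate counting to extension queries. For $t<1$, our upper and lower bounds still differ by a factor $2^{O(\sqrt d\log d)}$, and we have not shown that the dependence on $\eps$ and $\delta$ is optimal. Lemma~\ref{lem:two} is specific to binary coordinates, so the exponent for larger alphabets remains open.

\end{document}
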